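# A Compactness Proof of Consistency for a Two-component Mixture Model with a Log-concave Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of a known density and an unknown log-concave density arise in large-scale testing. Zhou and Yao (2019) gave a consistency theorem for a constrained maximum likelihood estimator in this model. We give a short proof, based on the observation that their constraint alone makes the parameter space compact. The proof needs no assumptions on supports and allows a normal known component. We also show that the printed theorem has exceptions when the known density is discontinuous, and we determine exactly when its conclusion holds. There are no exceptions for a continuous known density and, almost surely, none for empirical distributions.

*Keywords:* Mixture model, Log-concave density, Consistency, Mallows distance.

## 1. Introduction

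This note concerns probability densities on $\mathbb R^d$ of the form
$$g(x)=(1-p)f_0(x)+pf(x),\tag{1.1}$$
in which $f_0$ is given, while the weight $p\in[0,1]$ and the density $f$ are to be estimated. In multiple testing, $f_0$ is the null density of a test statistic and $p$ is the fraction of false null hypotheses. Bordes et al. (2006) studied (1.1) for symmetric $f$, and Patra and Sen (2016) estimated the identifiable part of $p$ without shape restrictions.

Cule and Samworth (2010) and Dümbgen et al. (2011) developed the likelihood theory of a single log-concave density. The latter paper shows that the maximizer depends continuously on the distribution of the data, in Mallows distance.

Zhou and Yao (2019) adapted that argument to (1.1), with $f$ log-concave and subject to a constraint $f_0\le mf$. Their main result is a consistency theorem (their Theorem 3.2), and theirs is the only proof of it that we know. It bounds the maximizers above by estimating the probabilities of small convex level sets, and below by a halfspace-depth argument. It then extracts a limit of extended-valued concave functions, and finally approximates the population maximizer by Lipschitz functions. These steps rest on a series of lemmas from Dümbgen et al. (2011) and Schuhmacher et al. (2011).

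Here we show that none of this analysis of the maximizers is needed. Read as $f\ge f_0/m$, the constraint is a common lower bound on all candidates. Since they integrate to one, concavity gives a common upper bound, and the Arzelà–Ascoli theorem makes the parameter space compact. Consistency then follows by the classical argument for maximizers over a compact set (Wald, 1949; Berge, 1963). Every fact about log-concave densities that we use is proved below.

The printed theorem needs two qualifications. First, $m$ must be the same for all candidates, as it is in the proofs of Zhou and Yao. Second, the theorem assumes only that $f_0$ is upper semicontinuous, and in that generality it is false. We keep this assumption and give a necessary and sufficient condition for the conclusion. The theorem is thereby proved in every case in which it is true.

Section 2 treats the parameter space. Section 3 states the existence and consistency theorems, Section 4 gives the counterexamples, and Section 5 has some closing comments. The propositions and theorems are proved in the Appendix (Section 6).

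## 2. Compactness

Let $\Phi^d$ be the set of upper semicontinuous concave functions $\phi:\mathbb R^d\to[-\infty,\infty)$ that tend to $-\infty$ as $\|x\|\to\infty$. Fix a Borel probability density $f_0$, an integer $k\ge1$, and a function $m(x)=c_0e^{c_1\|x\|^k}$ with $c_0>0$ and $c_1\ge0$. Put
$$\tilde\Phi^d=\Big\{\phi\in\Phi^d:\ \int e^{\phi(x)}dx=1,\ \ f_0\le me^{\phi}\Big\},\qquad \Theta=[0,1]\times\tilde\Phi^d.$$
We assume throughout that $\tilde\Phi^d$ is nonempty, which is guaranteed by hypothesis (b) of Zhou and Yao's Theorem 3.2.

**Proposition 2.1.** *There are constants $a\in\mathbb R$ and $b>0$ such that*
$$\log\frac{f_0(x)}{m(x)}\le\phi(x)\le a-b\|x\|\qquad\text{for all }\phi\in\tilde\Phi^d,\ x\in\mathbb R^d.\tag{2.1}$$

**Remark 2.1.** The passage from a local lower bound to an exponential upper bound is known; see Schuhmacher et al. (2011, Lemmas 3.2 and 3.3). Our tail estimate follows Cule and Samworth (2010, proofs of Lemma 1 and Theorem 4). What matters here is that the lower bound comes from the constraint, so that (2.1) involves neither the likelihood nor the data.

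For consistency we assume that, for some constant $C$,
$$|\log f_0(x)|\le C(1+\|x\|^k)\qquad\text{for all }x\in\mathbb R^d.\tag{2.2}$$
Zhou and Yao assume the stronger bound with $\|x\|$ in place of $\|x\|^k$. Under (2.2), every $\phi\in\tilde\Phi^d$ is finite. We give $\Theta$ the metrizable topology in which $(p_n,\phi_n)\to(p,\phi)$ means that $p_n\to p$ and $\phi_n\to\phi$ uniformly on bounded sets.

**Proposition 2.2.** *Assume (2.2). Then $\Theta$ is compact, and there is a constant $C'$ such that every $\phi\in\tilde\Phi^d$ is continuous and satisfies $|\phi(x)|\le C'(1+\|x\|^k)$. If $(p_n,\phi_n)\to(p,\phi)$ in $\Theta$, then $e^{\phi_n}\to e^\phi$ uniformly and in $L^1(\mathbb R^d)$.*

## 3. Maximum Likelihood Estimation

Let $\mathcal Q^k$ be the set of distributions on $\mathbb R^d$ with finite $k$th moment. For $\theta=(p,\phi)\in\Theta$ and $Q\in\mathcal Q^k$, write
$$g_\theta=(1-p)f_0+pe^\phi,\qquad L(\theta,Q)=\int\log g_\theta\,dQ,\qquad L(Q)=\sup_{\theta\in\Theta}L(\theta,Q).$$
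We call $\theta$ a *maximizer for $Q$* if $L(\theta,Q)=L(Q)$. A maximizer for an empirical distribution is a maximum likelihood estimator.

### 3.1. Continuity of the Likelihood

The Mallows distance $D_k(Q,Q')$ is the infimum of $(E\|X-X'\|^k)^{1/k}$ over all couplings $X\sim Q$, $X'\sim Q'$. On $\mathcal Q^k$, we have $D_k(Q_n,Q)\to0$ if and only if $Q_n\to Q$ weakly and $\int\|x\|^kdQ_n\to\int\|x\|^kdQ$ (Bickel and Freedman, 1981, Lemma 8.3).

The next result shows that the likelihood is continuous along such a sequence as soon as it is continuous at $p=0$.

**Proposition 3.1.** *Let $f_0$ be upper semicontinuous and satisfy (2.2). Suppose that $D_k(Q_n,Q)\to0$ in $\mathcal Q^k$ and $\theta_n\to\theta=(p,\phi)$ in $\Theta$. Then*
$$\limsup_{n\to\infty}L(\theta_n,Q_n)\le L(\theta,Q).$$
*Moreover, $L(\theta_n,Q_n)\to L(\theta,Q)$ if and only if $p=1$ or*
$$\int\log f_0\,dQ_n\to\int\log f_0\,dQ.\tag{3.1}$$
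*Condition (3.1) holds whenever $f_0$ is continuous at $Q$-almost every point.*

### 3.2. Theoretical Properties

Let $\operatorname{csupp}(Q)$ be the smallest closed convex set of $Q$-probability one. Let $\operatorname{supp}(f_0)$ be the closure of $\{f_0>0\}$, and let $\operatorname{dom}(\phi)=\{\phi>-\infty\}$.

We begin with existence, for which $f_0$ needs neither semicontinuity nor (2.2). This result corresponds to Theorem 3.1 of Zhou and Yao. It is not used in our proof of consistency.

**Theorem 3.1.** *Every $Q\in\mathcal Q^k$ has a maximizer, and $L(Q)<\infty$. The value $L(Q)$ is real if and only if $\int\phi\,dQ>-\infty$ for some $\phi\in\tilde\Phi^d$. If it is real and $\operatorname{supp}(f_0)\subseteq\operatorname{csupp}(Q)$, then some maximizer $(p_0,\phi_0)$ satisfies*
$$\operatorname{interior}(\operatorname{csupp}(Q))\subseteq\operatorname{dom}(\phi_0)\subseteq\operatorname{csupp}(Q).$$

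**Remark 3.1.** The condition for $L(Q)$ to be real is automatic under (2.2). It also holds when $\tilde\Phi^d$ contains a function of the form $a_0-b_0\|x\|$, which Zhou and Yao use implicitly. It cannot be omitted in general. If $m\equiv1$, $f_0=1_{[0,1]}$ and $Q=N(0,1)$, then $\tilde\Phi^1=\{\log f_0\}$ and $L(Q)=-\infty$.

The main result is the following.

**Theorem 3.2.** *Let $f_0$ be upper semicontinuous and satisfy (2.2), and let $D_k(Q_n,Q)\to0$ in $\mathcal Q^k$. Then $L(Q_n)$ and $L(Q)$ are real and attained, and*
$$\lim_{n\to\infty}L(Q_n)=L(Q)\tag{3.2}$$
*if and only if (3.1) holds or $Q$ has a maximizer with $p=1$.*

*In that case, suppose that $Q$ has a unique maximizer $(p^*,\phi^*)$, and let $(p_n,\phi_n)$ be any maximizers for $Q_n$. Then, with $f_n=e^{\phi_n}$ and $f^*=e^{\phi^*}$,*
$$p_n\to p^*,\qquad \sup_{x\in\mathbb R^d}|f_n(x)-f^*(x)|\to0,\qquad\int|f_n(x)-f^*(x)|\,dx\to0.\tag{3.3}$$

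**Remark 3.2.** If $f_0$ is continuous, (3.1) holds for every sequence with $D_k(Q_n,Q)\to0$. If $Q_n$ is the empirical distribution of an i.i.d. sample from $Q\in\mathcal Q^k$, then $D_k(Q_n,Q)\to0$ and (3.1) both hold almost surely, by the strong law of large numbers. So when the population maximizer is unique, the estimator is strongly consistent for every upper semicontinuous $f_0$ satisfying (2.2).

**Remark 3.3.** Zhou and Yao assume that $f_0$ is upper semicontinuous, that $\log f_0(x)/(1+\|x\|)$ is bounded, that $\operatorname{supp}(f_0)\subseteq\operatorname{csupp}(Q)$, and that the convex supports of $Q_n$ and $Q$ have interior points. They assert (3.2) whenever $D_k(Q_n,Q)\to0$. Given uniqueness, they also assert that $p_n\to p^*$, that $f_n\to f^*$ in $L^1$, and that
$$\lim_{n\to\infty,\,x\to y}f_n(x)=f^*(y)\quad\text{for }y\notin\partial\{f^*>0\},$$
$$\limsup_{n\to\infty,\,x\to y}f_n(x)\le f^*(y)\quad\text{for }y\in\partial\{f^*>0\}.$$
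Since $f^*$ is continuous, (3.3) implies all four limits. Thus their whole conclusion holds under the criterion in Theorem 3.2, and when the criterion fails, their first assertion (3.2) is false. The support assumptions are not needed. For $k\ge2$, condition (2.2) also admits a normal $f_0$, which their growth condition excludes.

## 4. Counterexamples

In both examples $d=k=1$ and $h(x)=\frac12e^{-|x|}$. The first shows that upper semicontinuity of $f_0$ alone does not suffice.

**Example 4.1.** *Let $A=\bigcup_{j\in\mathbb Z}[2j,2j+1]$, $f_0=(\frac12+1_A)h$ and $m\equiv\frac32$. Let $Q$ be the law of a variable $X$ with $P(X=2j)=2^{-|j|}/3$ for $j\in\mathbb Z$, and let $Q_n$ be the law of $X-1/n$ for $n\ge2$. Then all hypotheses of Zhou and Yao's Theorem 3.2 hold, including uniqueness, but*
$$p_n=1,\qquad p^*=0,\qquad L(Q_n)\to L(Q)-\log\tfrac32.$$

*Proof.* The map $x\mapsto-x$ exchanges $A$ and its complement up to a null set. Hence $\int_Ah=\frac12$, and $f_0$ is a density. It is upper semicontinuous because $A$ is closed, and $\log f_0(x)/(1+|x|)$ is bounded. All the convex supports equal $\mathbb R$, and $D_1(Q_n,Q)\le1/n$.

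Clearly $\log h\in\tilde\Phi^1$. Conversely, any $\phi\in\tilde\Phi^1$ satisfies $\phi\ge\log h$ on $\mathbb Z\subset A$. Since $\log h$ is affine between consecutive integers, $\phi\ge\log h$ everywhere. Both $e^\phi$ and $h$ are continuous densities, so they coincide. Thus $\tilde\Phi^1=\{\log h\}$.

As $Q(A)=1$ and $Q_n(A)=0$, for $\theta=(p,\log h)$ we have
$$L(\theta,Q)=\int\log h\,dQ+\log\frac{3-p}2,\qquad L(\theta,Q_n)=\int\log h\,dQ_n+\log\frac{1+p}2.$$
The two integrals differ by at most $1/n$, and the claims follow. ∎

The step of the original proof that fails here is the lower bound on $\lim L(Q_n)$. It passes to the limit under $Q_n\to Q$ in an integral whose integrand contains the discontinuous function $f_0$.

The printed definition of $\tilde\Phi^d$ could also be read as letting $m$ depend on $\phi$. The familiar unboundedness of mixture likelihoods (Kiefer and Wolfowitz, 1956) rules this reading out.

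**Example 4.2.** *Let $Q$ have density $f_0=h$, and let $Q_n=(1-\frac1n)Q+\frac1n\delta_0$ for $n\ge2$, so that $D_1(Q_n,Q)\to0$. If $m$ may depend on $\phi$, then $L(Q)$ is real but $L(Q_n)=\infty$ for every $n$.*

*Proof.* Jensen's inequality gives $L(Q)=\int h\log h$. The density $\frac t2e^{-t|x|}$ is admissible for every $t>0$, with $m(x)=t^{-1}e^{t|x|}$. Taking $p=\frac12$ gives
$$L(Q_n)\ge\Big(1-\frac1n\Big)\int\log\frac h2\,dQ+\frac1n\log\frac t4,$$
and the right side tends to infinity with $t$. ∎

## 5. Discussion

The constraint $f_0\le mf$ makes the parameter space compact independently of the data. After this observation, the only possible obstacle to continuity of $L(Q)$ is the single integral in (3.1).

The simplification depends on the constraint, so it does not give a new proof of the unconstrained theorem of Dümbgen et al. (2011). As in Zhou and Yao (2019), uniqueness of the population maximizer is an assumption. Without it, our proof shows that under (3.2) every limit point of $(p_n,\phi_n)$ is a maximizer for $Q$. It would be useful to know how fast $m$ may grow with the sample size without destroying consistency.

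## 6. Appendix

### 6.1. Theoretical Proof

**Proof of Proposition 2.1.** The lower bound is the constraint. For some real $c$, the set $\{f_0/m\ge e^c\}$ has positive Lebesgue measure, so its convex hull contains a ball $B$. By concavity, every $\phi\in\tilde\Phi^d$ satisfies $\phi\ge c$ on $B$, and hence
$$\phi\ge t\phi(x)+(1-t)c\quad\text{on the ball }tx+(1-t)B,\qquad x\in\mathbb R^d,\ 0<t<1.\tag{6.1}$$
Taking $t=\frac12$ and integrating $e^\phi$ over this ball gives $1\ge2^{-d}\operatorname{Leb}(B)\,e^{(\phi(x)+c)/2}$. Thus $\phi\le M$ for a constant $M\ge c$ that does not depend on $\phi$.

A shift of the origin affects only the constant $a$ in the upper bound, so assume that $B$ is centered at $0$. Choose $R$ so large that the convex hull of $B\cup\{y\}$ has volume greater than $e^{1-c}$ when $\|y\|=R$. For such $y$ we have $\phi(y)<c-1$, since otherwise $\phi\ge c-1$ on the hull and $\int e^\phi>1$. For $\|x\|>R$, evaluate (6.1) at $y=tx$ with $t=R/\|x\|$. This gives $\phi(x)\le c-\|x\|/R$. Hence (2.1) holds with $a=M+1$ and $b=1/R$. ∎

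**Proof of Proposition 2.2.** The bound $|\phi(x)|\le C'(1+\|x\|^k)$ follows from (2.1) and (2.2).

We recall why bounded concave functions are equicontinuous (cf. Rockafellar, 1970, Section 10). Suppose that $|\phi|\le K$ on $\{\|x\|\le r+1\}$. Take distinct points $x,y$ of norm at most $r$, and put $z=y+(y-x)/\|y-x\|$. By concavity,
$$\frac{\phi(y)-\phi(x)}{\|y-x\|}\ge\phi(z)-\phi(y)\ge-2K.$$
Exchanging $x$ and $y$ shows that $\phi$ is $2K$-Lipschitz on $\{\|x\|\le r\}$.

By the Arzelà–Ascoli theorem, every sequence in $\tilde\Phi^d$ therefore has a subsequence that converges uniformly on bounded sets. Whenever $\phi_n\to\phi$ in this sense, the limit is continuous and concave and satisfies (2.1). The common bound $e^{a-b\|x\|}$ then shows that $e^{\phi_n}\to e^\phi$ uniformly and in $L^1$. In particular $\int e^\phi=1$, so $\phi\in\tilde\Phi^d$. Hence $\Theta$ is compact. ∎

**Proof of Proposition 3.1.** By Skorohod's representation theorem, there are $X_n\sim Q_n$ and $X\sim Q$ with $X_n\to X$ almost surely. The variables $\|X_n\|^k$ are uniformly integrable, because their means converge to $E\|X\|^k$. Write $\theta_n=(p_n,\phi_n)$ and
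$$Z_n=\log g_{\theta_n}(X_n)-\log g_\theta(X),\qquad\text{so that}\qquad EZ_n=L(\theta_n,Q_n)-L(\theta,Q).$$
A mixture lies between its two components, so
$$|\log g_\vartheta(x)|\le\max(C,C')(1+\|x\|^k)\qquad\text{for all }\vartheta\in\Theta.\tag{6.2}$$
Thus $(Z_n)$ is uniformly integrable.

Almost surely, $\phi_n(X_n)\to\phi(X)$ and $\limsup f_0(X_n)\le f_0(X)$. Hence $Z_n^+\to0$ almost surely, and so $EZ_n^+\to0$. This proves the first assertion.

As in Scheffé (1947), write $E|Z_n|=2EZ_n^+-EZ_n$. Together with uniform integrability, this gives the first of the following equivalences:
$$\begin{aligned}EZ_n\to0&\iff Z_n\to0\text{ in probability}\\&\iff(1-p_n)f_0(X_n)\to(1-p)f_0(X)\text{ in probability}\\&\iff p=1,\ \text{ or }f_0(X_n)\to f_0(X)\text{ in probability.}\end{aligned}$$
The second holds because $g_\theta(X)>0$ and $p_ne^{\phi_n(X_n)}\to pe^{\phi(X)}$ almost surely. The third holds because $p_n\to p$ and the sequence $f_0(X_n)$ is almost surely bounded.

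Applied with $p_n=p=0$, the same equivalences show that (3.1) holds exactly when $f_0(X_n)\to f_0(X)$ in probability. Both remaining assertions follow. ∎

**Proof of Theorem 3.1.** For $\theta=(p,\phi)\in\Theta$, the constraint and (2.1) give
$$\log g_\theta\le\phi+\log(1+m)\le a+\log(1+m),\tag{6.3}$$
and $\log(1+m)$ is $Q$-integrable. Thus $L(\theta,Q)$ is well defined and $L(Q)<\infty$. Since $L((1,\phi),Q)=\int\phi\,dQ$, the criterion for $L(Q)$ to be real follows as well.

Because $f_0$ may now vanish, we replace Proposition 2.2 by a direct selection argument (cf. Dümbgen et al., 2011, Lemma 4.2; Schuhmacher et al., 2011, Lemma 4.2). Take a maximizing sequence $(p_n,\phi_n)$. After a diagonal extraction, $p_n\to p_0$, and $\phi_n$ converges in $[-\infty,a]$ at each point of a countable dense set $D$. The function $\psi=\liminf\phi_n$ is concave and satisfies (2.1). The same is true of its least upper semicontinuous majorant $\phi$.

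Given $x$ and $0<t<1$, choose $y_t\in D\cap(tx+(1-t)B)$. By (6.1),
$$\psi(y_t)\ge t\limsup_n\phi_n(x)+(1-t)c.$$
As $t\uparrow1$ we have $y_t\to x$, and therefore
$$\psi(x)\le\limsup_n\phi_n(x)\le\phi(x)\qquad\text{for every }x.\tag{6.4}$$
A concave function is continuous in the interior of its domain. So $\phi=\psi$ off the boundary of the convex set $\operatorname{dom}(\psi)$, and this boundary is Lebesgue null. Thus $\phi_n\to\phi$ almost everywhere. Dominated convergence gives $\int e^\phi=1$, so $\phi\in\tilde\Phi^d$. By (6.3), (6.4) and Fatou's lemma, $(p_0,\phi)$ is a maximizer.

For the last assertion we truncate, as Zhou and Yao do. Let $S=\operatorname{csupp}(Q)$ and $s=\int_Se^\phi$. Since $f_0$ vanishes off $S$, the constraint gives $0<s\le1$. Put $\phi_0=\phi-\log s$ on $S$ and $\phi_0=-\infty$ elsewhere. Then $\phi_0\in\tilde\Phi^d$ and $\phi_0\ge\phi$ on $S$, so $(p_0,\phi_0)$ is a maximizer with $\operatorname{dom}(\phi_0)\subseteq S$.

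As $L(Q)$ is real, (6.3) forces $Q(\operatorname{dom}(\phi_0))=1$. Hence $S$ is the closure of the convex set $\operatorname{dom}(\phi_0)$, and the two sets have the same interior. ∎

**Proof of Theorem 3.2.** For a fixed distribution in $\mathcal Q^k$, the likelihood is real by (6.2). It is continuous on $\Theta$ by Proposition 3.1, applied to a constant sequence of distributions. Since $\Theta$ is compact, maximizers exist.

Let $\theta_n$ be any maximizers for $Q_n$. Every subsequence has a further subsequence along which $\theta_n$ converges to some $\theta\in\Theta$. Along it, Proposition 3.1 gives
$$\limsup L(Q_n)=\limsup L(\theta_n,Q_n)\le L(\theta,Q)\le L(Q).\tag{6.5}$$
Hence $\limsup L(Q_n)\le L(Q)$ along the whole sequence.

Let $\theta^*=(p^*,\phi^*)$ be a maximizer for $Q$. If (3.1) holds or $p^*=1$, then Proposition 3.1 also gives
$$L(Q_n)\ge L(\theta^*,Q_n)\to L(\theta^*,Q)=L(Q),$$
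which proves (3.2).

Now assume (3.2). Then equality holds throughout (6.5), so every limit point $\theta$ of $(\theta_n)$ is a maximizer for $Q$. If that maximizer is unique, compactness gives $\theta_n\to\theta^*$, and Proposition 2.2 yields (3.3).

Finally, assume (3.2) and suppose that no maximizer for $Q$ has $p=1$. Along each convergent subsequence above, $L(\theta_n,Q_n)\to L(\theta,Q)$ and the limit $\theta$ has $p<1$. By Proposition 3.1, (3.1) holds along that subsequence. Every subsequence contains one of this kind, so (3.1) holds along the whole sequence. ∎
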